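\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Csup}{C^{\sup}}
\newcommand{\Cinf}{C^{\inf}}
\newcommand{\spn}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}
\title{\Large On the Fields That Achieve the Capacity of Single Server PIR with Private Coded Side Information Containing the Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the PIR-PCSI-II problem, a user knows a linear combination over $\F_q$ of $M$ of the $K$ messages held by a server, and must retrieve one of these $M$ messages while hiding both the demand and the support. Lu and Jafar proved that the supremum of the capacity over all fields is $\max\{2/K,1/(K-M+1)\}$ and that the infimum is $M/((M-1)K)$. They asked which fields attain these values and whether other values occur. We answer these questions for all $q$ and all $3\le M\le K$, allowing nonlinear schemes and any message length. The supremum is attained if and only if either $M\le (K+2)/2$ and $q$ is not prime, or $M\ge (K+2)/2$, $q>2$ and a linear $[K,M-1]$ MDS code over $\F_q$ exists. The infimum is attained only by $\F_2$. For $M=K-1$ and fixed $q=p^n$, the capacity is $\Theta(K^{-1/(n(p-1))})$. We also extend the formula for the supremum in two ways. We determine it when the user stores only a given fraction of the side information. When the user knows $T<M$ combinations of the same $M$ messages with a uniformly random MDS coefficient matrix, we show that it equals $\max\{(T+1)/K,\,T/(K-M+T)\}$.
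\end{abstract}

\section{Introduction}
Private information retrieval (PIR) lets a user read one message from a remote database without disclosing which one \cite{Chor}. Its information theoretic capacity is the largest possible ratio of message length to download \cite{SunJafar}. With a single server and no prior knowledge, the user has to download the whole database. Kadhe et al.\ \cite{Kadhe} showed that side information unknown to the server removes this obstacle, and Heidarzadeh, Kazemi and Sprintson \cite{HKS} showed that one linear combination of messages can already do so.

This paper concerns the setting of \cite{HKS} called PIR-PCSI-II. The server holds $K$ messages over $\F_q$. The user knows a combination, with random nonzero coefficients, of the messages in a random $M$-set $\bm{\cS}$, and wants the message with index $\bm\theta\in\bm{\cS}$. The pair $(\bm\theta,\bm{\cS})$ must stay private. Write $C(q)$ for the capacity over $\F_q$. Completing the work of \cite{HKS}, Lu and Jafar \cite[Theorems 1 and 3]{LJ} proved that for $2\le M\le K$,
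\begin{align}
\Csup&\triangleq\sup_q C(q)=\max\Big\{\frac2K,\frac1{K-M+1}\Big\},\label{eq:sup}\\
\Cinf&\triangleq\inf_q C(q)=C(2)=\frac{M}{(M-1)K}.\label{eq:inf}
\end{align}
The two values agree for $M=2$, and $\Cinf<2/K\le\Csup$ for $M\geq3$.

The field comes with the side information, so the user cannot choose it. The scheme of \cite{LJ} with rate $2/K$ needs $q$ to be a square, and the scheme of \cite{HKS} with rate $1/(K-M+1)$ needs $q\ge K$. For $M=K$ and for $(K,M)=(4,3)$, every field with $q>2$ attains $\Csup$ \cite{LJ}. Lu and Jafar therefore asked three questions. Does every field other than $\F_2$ attain $\Csup$? Does any field other than $\F_2$ attain $\Cinf$? Can $C(q)$ lie strictly between them? They also asked how the capacity depends on the amount of side information that the user stores.

\begin{table}[!t]
\centering
\caption{The capacity $C(q)$ for $3\le M\le K$ (Theorems \ref{thm:sup} and \ref{thm:inf})}
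\label{tab:main}
\begin{tabular}{|c|c|c|c|}
\hline
& $M<\frac{K+2}{2}$ & $M=\frac{K+2}{2}$ & $M>\frac{K+2}{2}$\\ \hline
$q=2$ \cite{LJ} & $\Cinf$ & $\Cinf$ & $\Cinf$\\ \hline
$q$ an odd prime & $\Cinf<C(q)<\Csup$ & MDS & MDS\\ \hline
$q$ not prime & $\Csup$ & $\Csup$ & MDS\\ \hline
\end{tabular}\\[4pt]
{\footnotesize `MDS' means $C(q)=\Csup$ if a linear $[K,M-1]$ MDS code over $\F_q$ exists, and $\Cinf<C(q)<\Csup$ otherwise.}
\end{table}

Our main contribution is Table \ref{tab:main}, which answers the three questions for all parameters. For example, when $(K,M)=(5,3)$ the capacity is $2/5$ over $\F_8$, but it lies strictly between $3/10$ and $2/5$ over every odd prime field, however large. We do not determine the exact value of $C(q)$ in the intermediate cases. For $M=K-1$ we do determine its order of growth, which depends on both the characteristic and the degree of the field. We also extend \eqref{eq:sup} to a user who stores a fraction of one combination, and to a user who knows several combinations.

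The new converse bounds rest on one idea. The uncertainty that an answer leaves about linear functions of the messages is a submodular function on the subspaces of $\F_q^K$. Such a function has a Harder--Narasimhan filtration \cite{HN}; see \cite{Rand,BdS} for versions on lattices of subspaces. The filtration shows that every answer, linear or not, leaves at least as much uncertainty about each linear function as a mixture of nested scalar linear codes of the same total entropy. Questions about arbitrary schemes thus become questions about linear codes over the given field.

Besides \cite{HKS,LJ}, two works are close to ours. Kadhe et al.\ \cite{KHSK} related scalar linear schemes with uncoded private side information to MDS codes. The MDS condition in Table \ref{tab:main} is a counterpart for coded side information and unrestricted schemes. Heidarzadeh, Esmati and Sprintson \cite{PLT} studied the private \emph{computation} of several MDS combinations of a hidden set of messages. We borrow their coefficient model, and their idea of extending a short MDS code to length $K$, when such combinations are the side information. Other borrowed ideas are credited where they are used.

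Section \ref{sec:problem} defines the problem and Section \ref{sec:main} presents five theorems. Sections \ref{sec:sup} to \ref{sec:T} prove them, and Section \ref{sec:con} lists what remains open.

\emph{Notation}: $[a]=\{1,\dots,a\}$. Random variables are bold, and entropies are in $q$-ary units. The unit vectors of $\F_q^K$ are $e_1,\dots,e_K$, angle brackets denote the span, and $E_{\mathcal J}=\spn{e_k:k\in\mathcal J}$. A subscript $\cS$ on a matrix or column vector selects the rows in $\cS$. Sums, differences and scalar multiples of sets are taken elementwise.

\section{Problem Statement}\label{sec:problem}
\subsection{Capacity of PIR-PCSI-II}
We state the problem for $T$ combinations, where $1\le T<M\le K$. The problem of \cite{HKS,LJ} is the case $T=1$.

The messages $\bm W_1,\dots,\bm W_K$ are the rows of a uniformly random matrix $\bm W\in\F_q^{K\times L}$. The support $\bm{\cS}$ is a uniform $M$-subset of $[K]$, and $\bm\theta$ is uniform in $\bm{\cS}$. Let $\mathfrak C$ be the set of $T\times M$ matrices over $\F_q$ in which any $T$ columns are independent. For $T=1$ these are the vectors with nonzero entries. We consider only fields for which $\mathfrak C$ is nonempty. The matrix $\bm\Lambda$ is uniform on $\mathfrak C$, and $(\bm\theta,\bm{\cS})$, $\bm\Lambda$, $\bm W$ are independent. The user knows $\bm\theta,\bm{\cS},\bm\Lambda$ and
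\begin{align}
\bm Y=\bm\Lambda\bm W_{\bm{\cS}}.
\end{align}

The user sends a discrete query $\bm Q$ with $I(\bm W;\bm Q,\bm\theta,\bm{\cS},\bm\Lambda)=0$. The answer $\bm\Delta$ is a function of $(\bm Q,\bm W)$ with values in an alphabet $\mathcal D_{\bm Q}$. A scheme must satisfy
\begin{align}
&\text{[Privacy]}&& I(\bm\theta,\bm{\cS};\bm Q,\bm W)=0,\\
&\text{[Correctness]}&& H(\bm W_{\bm\theta}\mid\bm\Delta,\bm Q,\bm Y,\bm\theta,\bm{\cS},\bm\Lambda)=0.
\end{align}
Its download is $D=\mathbb E\log_q|\mathcal D_{\bm Q}|$ and its rate is $L/D$. The capacity $C_T(q)$ is the supremum of the rate over all $L$ and all schemes, and $C(q)=C_1(q)$.

\subsection{Capacity with Limited Storage}
Let $T=1$ and $0\le\alpha\le1$. Following \cite{LJ}, suppose that the user keeps only a function $f_{\cS,\Lambda}(\bm Y)$ of the side information. The function may not depend on $\theta$, and its value has entropy at most $\alpha L$ for every $(\cS,\Lambda)$. When this value replaces $\bm Y$ in the correctness condition, we denote the capacity by $\overline C(q,\alpha)$.

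\section{Main Results}\label{sec:main}
\subsection{Dependence on the Field}
\begin{theorem}\label{thm:sup}
Let $3\le M\le K$. Then $C(q)=\Csup$ if and only if at least one of the following holds.
\begin{enumerate}
\item[(a)] $M\le (K+2)/2$ and $q$ is not prime.
\item[(b)] $M\ge (K+2)/2$, $q>2$, and a linear $[K,M-1]$ MDS code over $\F_q$ exists.
\end{enumerate}
Message length $L=2$ suffices in case (a), and $L=1$ in case (b).
\end{theorem}
The proof is in Section \ref{sec:sup}. In all other cases the rate is bounded away from $\Csup$, however long the messages are.

\begin{remark}
For a prime $p$ and $2\le k\le K-2$, a linear $[K,k]$ MDS code over $\F_p$ exists if and only if $K\le p+1$. This is the MDS conjecture for prime fields, proved by Ball \cite{Ball}. Hence, for $3\le M\le K-1$, a prime field $\F_p$ attains $\Csup$ exactly when $M\ge(K+2)/2$ and $p\ge K-1$.
\end{remark}

\begin{theorem}\label{thm:inf}
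Let $3\le M\le K$. Then $C(q)=\Cinf$ if and only if $q=2$.
\end{theorem}
The proof is in Section \ref{sec:inf}. The next theorem shows how much of the range between the two extremes is used. It treats $M=K-1$, where $\Csup=1/2$ for $K\ge4$ and $\Cinf$ is about $1/K$.

\begin{theorem}\label{thm:order}
Let $M=K-1\ge2$, let $q=p^n$ with $p$ prime, and put $\eta=n(p-1)$. Then
\begin{align}
\frac1{4n}\Big(\frac K{12}\Big)^{1/\eta}\le\frac1{C(q)}\le\eta\big\lceil K^{1/\eta}\big\rceil .
\end{align}
\end{theorem}
The proof is in Section \ref{sec:order}. The capacity has order $K^{-1/2}$ over $\F_3$ and $\F_4$, order $K^{-1/3}$ over $\F_8$, and order $K^{-1/4}$ over $\F_5$. Thus $\F_5$ beats $\F_8$ by an unbounded factor here, although $\F_8$ is strictly better than $\F_5$ whenever $3\le M<(K+2)/2$.

\subsection{Dependence on the Amount of Side Information}
\begin{theorem}\label{thm:alpha}
Let $T=1$, $2\le M\le K$, and $D_1=\min\{K/2,\,K-M+1\}$. Then
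\begin{align}
\Big(\sup_q\overline C(q,\alpha)\Big)^{-1}=
\begin{cases}
(1-\alpha)K,&0\le\alpha\le\frac12,\\
(1-\alpha)K+(2\alpha-1)D_1,&\frac12\le\alpha\le1.
\end{cases}
\end{align}
The supremum is attained by $q=s^2$ for every prime power $s\ge K$.
\end{theorem}
The proof is in Section \ref{sec:alpha}. Theorems 1 and 2 of \cite{LJ} give the value of this curve at $\alpha=1$ and the least $\alpha$ at which that value is reached.

\begin{theorem}\label{thm:T}
Let $1\le T<M\le K$. Then
\begin{align}
\sup_qC_T(q)=\lim_{q\to\infty}C_T(q)=\max\Big\{\frac{T+1}K,\ \frac T{K-M+T}\Big\},
\end{align}
where the limit runs through all prime powers.
\end{theorem}
The proof is in Section \ref{sec:T}. For $T=1$ the supremum is \eqref{eq:sup}.

\section{Proof of Theorem \ref{thm:sup}}\label{sec:sup}
\subsection{Converse}
The first three lemmas hold for every $T$ and are used again later. Throughout the paper, $c=M-T$.

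A \emph{profile} is a real function $h$ on the subspaces of $\F_q^K$ with the following properties.
\begin{enumerate}
\item[(H1)] $h(\{0\})=0$, and $0\le h(U')-h(U)\le\dim U'-\dim U$ whenever $U\subseteq U'$.
\item[(H2)] $h(U+U')+h(U\cap U')\le h(U)+h(U')$ for all $U,U'$.
\item[(H3)] For every $M$-set $\cS$ and $\theta\in\cS$ there is $\Lambda\in\mathfrak C$ with $h(U_{\cS,\theta})=h(V_{\cS,\theta})$. Here $V_{\cS,\theta}\subseteq E_{\cS}$ is the row space of $\Lambda$ placed in the coordinates $\cS$, and $U_{\cS,\theta}=V_{\cS,\theta}+\spn{e_\theta}$.
\end{enumerate}
Given a profile, we fix one such $\Lambda$ for each pair $(\cS,\theta)$. Nonzero vectors of $V_{\cS,\theta}$ have weight at least $M-T+1\ge2$, so $\dim U_{\cS,\theta}=T+1$. By (H1) and (H3), $h(U_{\cS,\theta})\le T$.

\begin{lemma}\label{lem:profile}
Every scheme has a query $Q$ of positive probability such that
\begin{align}
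h(U)=\tfrac1L\,H\big((u\bm W)_{u\in U}\mid\bm\Delta,\bm Q=Q\big)
\end{align}
is a profile with $D/L\ge K-h(\F_q^K)$.
\end{lemma}
\begin{proof}
Choose $Q$ of positive probability with $\log_q|\mathcal D_Q|\le D$, and condition on $\bm Q=Q$. Then $\bm W$ is still uniform and $\bm\Delta$ is a function of it. Hence $D\ge H(\bm\Delta\mid \bm Q=Q)=KL-Lh(\F_q^K)$.

Write $U\bm W=(u\bm W)_{u\in U}$. Property (H1) follows from the chain rule. The variable $(U\cap U')\bm W$ is a function of each of $U\bm W$ and $U'\bm W$, and these two together are equivalent to $(U+U')\bm W$. So (H2) says that $I(U\bm W;U'\bm W\mid(U\cap U')\bm W,\bm\Delta,\bm Q=Q)\ge0$.

Property (H3) is the argument of \cite[Lemma 1]{HKS}. By privacy, each $(\cS,\theta)$ has positive probability given $Q$, and therefore so does some triple $(\cS,\theta,\Lambda)$. Conditioning on this triple does not change the law of $(\bm W,\bm\Delta)$. By correctness, $\bm W_\theta$ is then a function of $(\bm\Delta,\Lambda\bm W_{\cS})$.
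\end{proof}

The next lemma is the Harder--Narasimhan construction \cite{HN,Rand,BdS} in the form that we need.

\begin{lemma}\label{lem:chain}
For every profile $h$ there are subspaces $\{0\}=R_1\subsetneq\dots\subsetneq R_m\subsetneq\F_q^K$ and weights $w_j\ge0$, with $w\triangleq\sum_jw_j\le1$, such that
\begin{align}
h(\F_q^K)=\sum_jw_jd_j,\qquad h(U)\ge\sum_jw_j\rho_j(U)\quad\text{for all }U.\label{eq:chain}
\end{align}
Here $d_j=K-\dim R_j$, and $\rho_j(U)=\dim U-\dim(U\cap R_j)$ is the rank of $U$ modulo $R_j$.
\end{lemma}
\begin{proof}
Start with $R_1=\{0\}$. Given $R_j\ne\F_q^K$, choose $R_{j+1}\supsetneq R_j$ to minimize the slope
\begin{align}
\sigma_j=\frac{h(R_{j+1})-h(R_j)}{\dim R_{j+1}-\dim R_j},
\end{align}
and stop when $R_{m+1}=\F_q^K$. By (H1), $0\le\sigma_j\le1$. The slope from $R_j$ to $R_{j+2}$ is at least $\sigma_j$, and it is an average of $\sigma_j$ and $\sigma_{j+1}$ with positive weights. Thus $\sigma_{j+1}\ge\sigma_j$. Put $w_j=\sigma_j-\sigma_{j-1}$ with $\sigma_0=0$, so that $w=\sigma_m\le1$.

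Let $U_j=U\cap R_j$. Since $U_{j+1}\cap R_j=U_j$, property (H2) and the minimality of $\sigma_j$ give
\begin{align}
h(U_{j+1})-h(U_j)\ge h(U_{j+1}+R_j)-h(R_j)\ge\sigma_j(\dim U_{j+1}-\dim U_j).
\end{align}
Summing over $j\in[m]$ yields $h(U)\ge\sum_jw_j(\dim U-\dim U_j)$. For $U=\F_q^K$ every step is an equality.
\end{proof}

\begin{lemma}\label{lem:rank}
In Lemma \ref{lem:chain}, there are $\theta\in[K]$ and integers $r_j\in[T+1]$ such that
\begin{align}
w\le h(\spn{e_\theta}),\qquad\sum_jw_jr_j\le T,\qquad d_j\le c+r_j-1\ \text{ whenever }r_j\le T.\label{eq:rank}
\end{align}
Consequently,
\begin{align}
h(\F_q^K)\le\min\Big\{Kw,\ K-c+\Big(c-\frac{K-c}T\Big)w\Big\}.\label{eq:two}
\end{align}
\end{lemma}
\begin{proof}
Choose $d_m$ unit vectors that form a basis modulo $R_m$. They are independent modulo $R_{m-1}$, so further unit vectors extend them to a basis modulo $R_{m-1}$. Continuing in this way, we order the unit vectors so that, for every $j$, the first $d_j$ form a basis modulo $R_j$. Let $\theta$ be the first index and let $\cS$ consist of the first $M$ indices. Then $\rho_j(\spn{e_\theta})=1$ and $\rho_j(E_{\cS})=\min\{d_j,M\}$.

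Put $r_j=\rho_j(U_{\cS,\theta})$. The first two claims in \eqref{eq:rank} follow from \eqref{eq:chain}. Since $U_{\cS,\theta}$ has codimension $c-1$ in $E_{\cS}$, we have $\min\{d_j,M\}\le c+r_j-1$. If $r_j\le T$, the right side is less than $M$, which gives the third claim.

The first bound in \eqref{eq:two} holds because $d_j\le K$. Since $K-c\ge T$, we also have $d_j\le c+(r_j-1)(K-c)/T$ for every $j$, including those with $r_j=T+1$. Multiplying by $w_j$ and summing gives the second bound.
\end{proof}

Now let $T=1$, so that $c=M-1\ge2$, and suppose $C(q)=\Csup$. By \eqref{eq:inf}, $q>2$. Put $g=K-1/\Csup=\max\{K/2,c\}$. The profiles over $\F_q$ form a finite union of compact polytopes, one for each choice of coefficients in (H3). Applying Lemma \ref{lem:profile} to schemes whose rates approach $\Csup$, and passing to a limit, we obtain a profile with $h(\F_q^K)\ge g$.

Let $x$ and $y$ be the total weights of the indices $j$ with $r_j=1$ and $r_j=2$, respectively. By \eqref{eq:rank},
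\begin{align}
g\le\sum_jw_jd_j\le cx+Ky\le g(x+2y)\le g,
\end{align}
so equality holds throughout. Hence $x+2y=1$, and every $j$ with $w_j>0$ has $(r_j,d_j)=(1,c)$ or $(2,K)$. Moreover, $x>0$ forces $c\ge K/2$, and $y>0$ forces $c\le K/2$.

\textbf{Case 1: $x>0$.} Then $M\ge(K+2)/2$. As the $d_j$ are distinct, the weight $x$ belongs to a single subspace $R$ of dimension $K-c$, and the weight $y$ belongs to $\{0\}$. Write $\rho$ for the rank modulo $R$. For \emph{every} pair $(\cS,\theta)$, \eqref{eq:chain} gives
\begin{align}
x+2y=1\ge h(U_{\cS,\theta})\ge x\rho(U_{\cS,\theta})+2y .
\end{align}
Thus $\rho(U_{\cS,\theta})\le1$, which means that $U_{\cS,\theta}\cap R\neq\{0\}$.

Call a $c$-set $\mathcal B\subset[K]$ a basis if its unit vectors form a basis modulo $R$. At least one basis exists. Take a basis $\mathcal B$, an index $k\notin\mathcal B$, and $\cS=\mathcal B\cup\{k\}$. Then $R\cap E_{\cS}$ is spanned by a single vector $u$. For $\theta\in\mathcal B$, this vector lies in $U_{\cS,\theta}$ and is not a multiple of $e_\theta$, because $e_\theta\notin R$. It is therefore nonzero on all of $\cS\setminus\{\theta\}$. Since $c\ge2$, two choices of $\theta$ show that $u$ has support $\cS$. So every $c$-subset of $\cS$ is a basis.

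Any $c$-set can be reached from $\mathcal B$ by exchanging one element at a time, so every $c$-set is a basis. Thus $R$ has no nonzero vector of weight at most $c$. It is a $[K,K-c]$ MDS code, and its dual is a $[K,M-1]$ MDS code. Condition (b) holds.

\textbf{Case 2: $x=0$.} Then $y=1/2$ and $K\ge2c\ge M+1$. In particular $M\le(K+2)/2$. By \eqref{eq:chain}, $h(U)\ge\frac12\dim U$ for all $U$. Call $U$ \emph{tight} if equality holds, and call a vector tight if its span is tight. By (H2), sums and intersections of tight subspaces are tight. Each $U_{\cS,\theta}$ is tight, because it has dimension $2$ and $h(U_{\cS,\theta})\le1$. By (H3) we get $h(V_{\cS,\theta})=1$, so
\begin{align}
\text{none of the one-dimensional spaces }V_{\cS,\theta}\text{ is tight.}\label{eq:nottight}
\end{align}
Suppose that $q$ is prime. We contradict \eqref{eq:nottight} in four steps, of which the third is von Staudt's classical construction of addition.

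\emph{Step 1.} Since $K>M$, each $\theta$ lies in two different $M$-sets $\cS,\cS'$, and $U_{\cS,\theta}\cap U_{\cS',\theta}=\spn{e_\theta}$. So every $E_{\mathcal J}$ is tight. The projection $(U+E_{[K]\setminus\mathcal J})\cap E_{\mathcal J}$ of a tight subspace $U$ onto the coordinates $\mathcal J$ is then also tight.

\emph{Step 2.} For $j\ge2$, choose $\cS\supseteq\{1,j\}$ and $\theta\in\cS\setminus\{1,j\}$, which is possible as $M\ge3$. Projecting $U_{\cS,\theta}$ onto $\{1,j\}$ shows that $e_1+f_j$ is tight for some nonzero multiple $f_j$ of $e_j$.

\emph{Step 3.} Let $j,k\ge2$ be distinct. The vector $f_j-f_k$ spans $\spn{e_1+f_j,e_1+f_k}\cap E_{\{j,k\}}$, so it is tight. For $a\in\F_q$,
\begin{align}
\spn{e_1+af_j+f_k}&=\spn{e_1+af_j,\,f_k}\cap\spn{e_1+f_k,\,f_j},\\
\spn{e_1+(a+1)f_j}&=\spn{e_1+af_j+f_k,\,f_j-f_k}\cap E_{\{1,j\}}.
\end{align}
So if $e_1+af_j$ is tight, then $e_1+(a+1)f_j$ is tight. Since $q$ is prime, $e_1+be_j$ is tight for all $b\in\F_q$.

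\emph{Step 4.} A vector $(1,v_2,\dots,v_K)$ spans $\bigcap_{j\ge2}\big(\spn{e_1+v_je_j}+E_{[K]\setminus\{1,j\}}\big)$, so it is tight. When $1\in\cS$, the space $V_{\cS,\theta}$ is spanned by such a vector. This contradicts \eqref{eq:nottight}.

Hence $q$ is not prime, and condition (a) holds.

\subsection{Achievability}\label{sec:ach}
For $T=1$, privacy can be obtained by randomly rescaling the messages. This is the role of the column multipliers in the schemes of \cite{HKS}.

\begin{lemma}\label{lem:scale}
Let $T=1$, and let $F$ be a function on $\F_q^{K\times L}$ with at most $q^D$ values. Suppose that for every $(\cS,\theta)$ there are nonzero $\mu_k\in\F_q$, $k\in\cS$, such that $F(X)$ and $\sum_{k\in\cS}\mu_kX_k$ determine the row $X_\theta$ of every $X$. Then $C(q)\ge L/D$.
\end{lemma}
\begin{proof}
Let $\bm\lambda_k$ be the coefficient of $\bm W_k$ in $\bm Y$. The user sends $\bm\gamma_1,\dots,\bm\gamma_K$, where $\bm\gamma_k=\bm\lambda_k/\mu_k$ for $k\in\cS$, and the other $\bm\gamma_k$ are independent and uniform on $\F_q^\times$. This query is uniform on $(\F_q^\times)^K$ for every $(\cS,\theta)$. The server returns $F(\bm X)$ with $\bm X_k=\bm\gamma_k\bm W_k$. Since $\bm Y=\sum_{k\in\cS}\mu_k\bm X_k$, the user recovers $\bm X_\theta$, and hence $\bm W_\theta$.
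\end{proof}

\emph{The Frobenius scheme.} Let $\F_s$ be a proper subfield of $\F_q$, and let $\xi\in\F_q\setminus\F_s$. Take $L=2$, write $X_k=(a_k,b_k)$, and define the $\F_s$-linear map
\begin{align}
\varphi(a,b)=b-a^s.
\end{align}
Its kernel is a standard example of a scattered subspace in the sense of \cite{BL}. Let $F(X)=(\varphi(X_k))_{k\in[K]}$. Choose $\mu_\theta=\xi$, and any $\mu_k\in\F_s^\times$ for $k\in\cS\setminus\{\theta\}$. With $Y=\sum_{k\in\cS}\mu_kX_k$,
\begin{align}
\varphi(Y)-\sum_{k\in\cS}\mu_k\varphi(X_k)=\sum_{k\in\cS}(\mu_k-\mu_k^s)a_k^s=(\xi-\xi^s)a_\theta^s.
\end{align}
Since $\xi^s\ne\xi$ and $a\mapsto a^s$ is a bijection, this gives $a_\theta$. Then $b_\theta=\varphi(X_\theta)+a_\theta^s$. The rate is $2/K$, which proves sufficiency of (a).

\emph{The codeword scheme.} Let $q>2$. Suppose that a subspace $R\subseteq\F_q^K$ contains, for every $M$-set $\cS$, a vector $u^{\cS}$ with support exactly $\cS$. Take $L=1$, and let $F(X)$ list $uX$ for the vectors $u$ of a basis of $R$. Choose $\mu_k=u^{\cS}_k$ for $k\ne\theta$, and $\mu_\theta\notin\{0,u^{\cS}_\theta\}$. Then $Y-u^{\cS}X=(\mu_\theta-u^{\cS}_\theta)X_\theta$, so the rate $1/\dim R$ is achievable.

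The dual of a $[K,M-1]$ MDS code has dimension $K-M+1$ and minimum weight $M$. It meets each $E_{\cS}$ nontrivially, so it is such a subspace $R$. This proves sufficiency of (b). For a Reed--Solomon code, this is the scheme of \cite{HKS}.

\section{Proof of Theorem \ref{thm:inf}}\label{sec:inf}
By \eqref{eq:inf}, it suffices to beat $\Cinf$ when $q>2$. We use a standard covering bound.

\begin{lemma}\label{lem:cover}
For every nonempty $\cA\subseteq\F_q^{N}$, the space $\F_q^N$ is covered by at most $(1+N\ln q)\,q^N/|\cA|$ translates of $\cA$.
\end{lemma}
\begin{proof}
Take $J=\lfloor q^NN\ln q/|\cA|\rfloor+1$ independent uniform translates. A given point is missed with probability at most $\exp(-J|\cA|/q^N)<q^{-N}$. So some choice misses no point.
\end{proof}

For $\cA\subseteq\F_q^{K\times L}$, fix such a cover, and let $F_{\cA}(X)$ be the index of the first translate that contains $X$. The download needed to send it satisfies
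\begin{align}
D\le KL-\log_q|\cA|+\log_q(1+KL\ln q).\label{eq:cover}
\end{align}

We build $\cA$ from sparse vectors. A sum of indicator vectors forgets which summand supplied each entry, while a summand with a different coefficient stays recognizable. A similar asymmetry underlies the simplex examples of sets with many more differences than sums \cite{HRY}.

Fix $\xi\in\F_q\setminus\{0,1\}$, and let $\mu_\theta=\xi$ and $\mu_k=1$ for $k\in\cS\setminus\{\theta\}$. Let $a$ be a large integer and $N=(Ka)^2$. Let $\mathcal I$ be the set of tuples $I=(I_1,\dots,I_K)$ of pairwise disjoint $a$-subsets of $[N]$. Let $\mathcal Y\subset\F_q^N$ consist of the vectors with $a$ entries equal to $\xi$, with $(M-1)a$ entries equal to $1$, and with all other entries zero. Writing $1_{I_k}$ for an indicator vector, we have
\begin{align}
y_{\cS,\theta}(I)\triangleq\sum_{k\in\cS}\mu_k1_{I_k}\in\mathcal Y,
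\end{align}
and this vector determines $I_\theta$.

Let $\kappa=M\binom KM$, and let $L$ be the least integer with $q^L\ge2\kappa|\mathcal Y|$. Given a linear map $\Phi:\F_q^N\to\F_q^L$, call $I$ \emph{good} if, for every $(\cS,\theta)$, no other element of $\mathcal Y$ has the same image as $y_{\cS,\theta}(I)$. For a uniformly random $\Phi$, a given $I$ fails to be good with probability at most $\kappa|\mathcal Y|q^{-L}\le1/2$. Fix $\Phi$ for which at least half of $\mathcal I$ is good, and put
\begin{align}
\cA=\big\{(\Phi1_{I_1},\dots,\Phi1_{I_K}):I\text{ is good}\big\}.
\end{align}

The value $F_{\cA}(X)$ identifies a matrix $t$ such that $X_k=t_k+\Phi1_{I_k}$ for all $k$, for some good $I$. The user computes $\sum_{k\in\cS}\mu_k(X_k-t_k)=\Phi y_{\cS,\theta}(I)$. This determines $y_{\cS,\theta}(I)$, then $I_\theta$, and then $X_\theta$. So Lemma \ref{lem:scale} applies. The same decoding shows that distinct good tuples give distinct elements of $\cA$.

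It remains to count. Put $z=N^a/a!$. Since $\prod_{i<Ka}(1-i/N)\ge1/2$, we have $|\mathcal I|\ge z^K/2$, and so $|\cA|\ge z^K/4$. Since $M\ge3$, we have $((M-1)a)!/(a!)^{M-1}\ge\binom{2a}a\ge2^a$, and so
\begin{align}
|\mathcal Y|\le\frac{N^{a}}{a!}\cdot\frac{N^{(M-1)a}}{((M-1)a)!}\le2^{-a}z^M.
\end{align}
Let $a\to\infty$ with $K,M,q$ fixed. Then $L\le M\log_qz-a\log_q2+O(1)$. In particular $L=O(a\log a)$, and $\log_q|\cA|\ge\frac KM(L+a\log_q2)-O(1)$. By \eqref{eq:cover},
\begin{align}
D\le\frac{(M-1)K}ML-\frac KM\,a\log_q2+O(\log a).
\end{align}
For large $a$ this is less than $L/\Cinf$, which proves the theorem.

\section{Proof of Theorem \ref{thm:order}}\label{sec:order}
A pair $(\cS,\theta)$ is now given by two distinct indices $\ell,\theta$, where $\cS=[K]\setminus\{\ell\}$. The polynomial dimension count and the modular construction below are in the manner of \cite{FW,BM}. Lemma \ref{lem:chain} is what makes the count apply to nonlinear schemes.

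\subsection{Converse}
Put $r_0=((K/12)^{1/\eta}-1)/n$.

\begin{lemma}\label{lem:poly}
Let $R\subseteq\F_q^K$ have dimension $r$. Let $\bar\rho$ be the rank of $U_{\cS,\theta}$ modulo $R$, averaged over all pairs $(\cS,\theta)$. Then $\bar\rho\ge1-r/K$. If $r\le r_0$, then $\bar\rho\ge3/2$.
\end{lemma}
\begin{proof}
Under the average, each of $\ell$ and $\theta$ is uniform on $[K]$. At most $r$ unit vectors lie in $R$, and the rank is positive when $e_\theta\notin R$. This gives the first claim.

For $u\in R$, let $\chi(u)\in\F_p^K$ be the indicator vector of the set of zero coordinates of $u$. View $R$ as $\F_p^{nr}$. The condition $u_k=0$ means that $n$ linear forms $\psi_{k,1},\dots,\psi_{k,n}$ over $\F_p$ vanish at $u$. Therefore
\begin{align}
\chi(u)_k=\prod_{i=1}^n\big(1-\psi_{k,i}(u)^{p-1}\big).
\end{align}
So $\chi$ is a vector-valued polynomial of degree at most $\eta$ in $nr$ variables. Its values lie in the span of its coefficient vectors, of which there are at most $\nu=(nr+1)^\eta$. Among the values of $\chi$ of weight at most $2$, choose a basis of their span. The supports of these basis vectors cover a set $\mathcal J$ of at most $2\nu$ indices, and every value of $\chi$ of weight at most $2$ is supported in $\mathcal J$.

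If the rank of $U_{\cS,\theta}$ modulo $R$ is less than $2$, then $R$ contains a nonzero $u\in U_{\cS,\theta}$. Either $u$ is a multiple of $e_\theta$, or its zero set is $\{\ell\}$ or $\{\ell,\theta\}$. Hence $e_\theta\in R$ or $\ell\in\mathcal J$. This happens for a fraction at most $(r+2\nu)/K\le3\nu/K$ of the pairs. If $r\le r_0$, then $\nu\le K/12$, and so $\bar\rho\ge2\cdot\frac34$.
\end{proof}

Apply Lemmas \ref{lem:profile} and \ref{lem:chain} to any scheme. Then
\begin{align}
D/L\ge\delta\triangleq K-h(\F_q^K)=\sum_jw_j\dim R_j+(1-w)K.\label{eq:delta}
\end{align}
We claim that $\delta\ge r_0/3$. We may assume $r_0\ge0$. Let $w'$ be the total weight of the $R_j$ of dimension at most $r_0$. Averaging $\sum_jw_j\rho_j(U_{\cS,\theta})\le1$ over all pairs and using Lemma \ref{lem:poly} gives
\begin{align}
1\ge\sum_jw_j\Big(1-\frac{\dim R_j}K\Big)+\frac{w'}2=1-\frac\delta K+\frac{w'}2 .
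\end{align}
Thus $w'\le2\delta/K$. Since $r_0\le K$, \eqref{eq:delta} gives $\delta\ge r_0(1-w')\ge r_0-2\delta$, which proves the claim.

So $1/C(q)\ge r_0/3$. Also $1/C(q)\ge1$ by \eqref{eq:sup}. Hence $(K/12)^{1/\eta}=nr_0+1\le4n/C(q)$.

\subsection{Achievability}
For $q=2$ the stated bound is $K$, which is met by downloading everything. Let $q>2$ and $t=\lceil K^{1/\eta}\rceil$. Label the indices $k\in[K]$ by distinct arrays $(k_{i,j})\in[t]^{n\times(p-1)}$. Let $\omega_1,\dots,\omega_n$ be a basis of $\F_q$ over $\F_p$. For $\ell\in[K]$, define $u^\ell\in\F_q^K$ by
\begin{align}
u^\ell_k=\sum_{i=1}^n\omega_i\cdot\big|\{j\in[p-1]:k_{i,j}\ne\ell_{i,j}\}\big|.
\end{align}
Each count lies between $0$ and $p-1$, so $u^\ell_k=0$ if and only if $k=\ell$. Every $u^\ell$ lies in the span $R$ of the indicator vectors of the $\eta t$ sets $\{k:k_{i,j}=b\}$, where $i\in[n]$, $j\in[p-1]$ and $b\in[t]$. The codeword scheme of Section \ref{sec:ach} therefore downloads at most $\eta t$ symbols with $L=1$.

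\section{Proof of Theorem \ref{thm:alpha}}\label{sec:alpha}
\subsection{Converse}
A scheme with limited storage is also an ordinary scheme, so Lemmas \ref{lem:profile} to \ref{lem:rank} apply. In the proof of (H3), $\bm W_\theta$ is now a function of $\bm\Delta$ and a variable of entropy at most $\alpha L$. Hence $h(\spn{e_\theta})\le\alpha$ for all $\theta$, and $w\le\alpha$ by \eqref{eq:rank}. By \eqref{eq:two} with $c=M-1$,
\begin{align}
D/L\ge\max\{(1-w)K,\ c-(2c-K)w\}.
\end{align}
The first term is at least $(1-\alpha)K$, which settles $\alpha\le1/2$. Let $\alpha\ge1/2$. If $2c\le K$, the claimed value is $K/2$, and the bound follows from \eqref{eq:sup}. If $2c>K$, then $D_1=K-c$, and the second term is at least $c-(2c-K)\alpha=(1-\alpha)K+(2\alpha-1)D_1$.

\subsection{Achievability}
Time sharing needs care, because two queries built from the same $\bm\Lambda$ can be private separately without being private jointly. We therefore combine schemes that share one query.

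Let $q=s^2$ with $s\ge K$, and let $\xi\in\F_q\setminus\F_s$. Let $R$ be the $\F_q$-span of a $[K,K-M+1]$ Reed--Solomon code over $\F_s$. For each $\cS$ it contains a vector $u^{\cS}\in\F_s^K$ with support $\cS$. Put $\mu_\theta=\xi$ and $\mu_k=u_k^{\cS}$ for $k\in\cS\setminus\{\theta\}$. These coefficients are valid for both schemes of Section \ref{sec:ach}. With the single query of Lemma \ref{lem:scale}, we can thus assign fixed groups of the $L$ symbol positions to the following three modes. The costs are per position.
\begin{center}
\begin{tabular}{l|c|c|c}
Mode&User keeps&Storage&Download\\\hline
Download everything&nothing&$0$&$K$\\
Frobenius scheme, on pairs of positions&$\varphi(\bm Y)$&$1/2$&$K/2$\\
Codeword scheme&$\bm Y$&$1$&$K-M+1$
\end{tabular}
\end{center}
What the user keeps does not depend on $\theta$. For $\alpha\le1/2$, use the second mode on a fraction $2\alpha$ of the positions and the first mode on the rest. For $\alpha\ge1/2$, use the second mode on a fraction $2(1-\alpha)$, and on the rest use whichever of the last two modes has the smaller download. This gives the stated download for rational $\alpha$ and suitable $L$. Irrational $\alpha$ follows by approximation from below.

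\section{Proof of Theorem \ref{thm:T}}\label{sec:T}
\subsection{Converse}
Both terms in \eqref{eq:two} equal $KT/(T+1)$ at $w=T/(T+1)$. For smaller $w$ we use the first term. For larger $w$ we use the second, which is affine in $w$ and so is largest at $w=T/(T+1)$ or at $w=1$. Thus $h(\F_q^K)\le\max\{KT/(T+1),\,K-(K-c)/T\}$. By Lemma \ref{lem:profile}, every scheme over every field satisfies
\begin{align}
\frac DL\ge\min\Big\{\frac K{T+1},\ \frac{K-M+T}T\Big\}.
\end{align}

\subsection{Achievability}
For $T\ge2$, rescaling the messages cannot in general move the coefficients into a subfield. We replace the subfield by a set that is almost invariant under finitely many multipliers. This is the principle of asymptotic interference alignment \cite{CJ} and of sets with small sums of dilates \cite{KL}. The following version, proved in the Appendix, holds uniformly over all fields and multipliers.

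\begin{lemma}\label{lem:set}
For every integer $r\ge1$ and $\epsilon>0$ there is a constant $b_0$ with the following property. For every $q$, every list $x_1=1,x_2,\dots,x_r$ in $\F_q$, and every $\beta\in(0,1]$, there is $A\subseteq\F_q$ with
\begin{align}
|A|\ge q^{\beta-\epsilon}/b_0,\qquad|A^+|\le q^\beta,\qquad\text{where }A^+\triangleq\sum_{i=1}^rx_i(A-A).
\end{align}
\end{lemma}

Fix $0<\epsilon<1/2$, let $L=1$, and let $q$ be large. Call $G\in\F_q^{K\times c}$ MDS if any $c$ of its rows are independent. A query is either an MDS matrix $G$ or a request for the whole database.

\emph{The answer to $G$.} For each $M$-set $\cS$, fix a $T\times M$ matrix $H^{\cS}$ whose kernel is the column space of $G_{\cS}$. Apply Lemma \ref{lem:set} to the list that consists of $1$ and all entries of all $H^{\cS}$, with repetitions. Its length depends only on $K,M,T$. We consider two versions of the scheme:
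\begin{align}
&\text{(i)}&&\beta=\tfrac T{T+1}-\epsilon,&&\cA_G=A^K,\\
&\text{(ii), for }T\ge2,&&\beta=1-\tfrac1T-\epsilon,&&\cA_G=G\F_q^c+\big(\{0\}^c\times A^{K-c}\big).
\end{align}
The server returns $F_{\cA_G}(\bm W)$, as defined after Lemma \ref{lem:cover}. In version (ii), $|\cA_G|=q^c|A|^{K-c}$, because the first $c$ rows of $G$ are independent. By \eqref{eq:cover}, as $q\to\infty$ the two versions download at most
\begin{align}
\frac K{T+1}+2\epsilon K+o(1)\qquad\text{and}\qquad\frac{K-c}T+2\epsilon K+o(1),\label{eq:cost}
\end{align}
uniformly in $G$.

Let $v\in\cA_G-\cA_G$. In both versions $H^{\cS}v_{\cS}\in(A^+)^T$, and in version (i) also $v_\theta\in A^+$. So the pair $(v_\theta,H^{\cS}v_{\cS})$ takes at most $q^{\beta(T+1)}$ values in version (i), and at most $q^{1+\beta T}$ values in version (ii). In either case,
\begin{align}
\big|\{(v_\theta,H^{\cS}v_{\cS}):v\in\cA_G-\cA_G\}\big|\le q^{T-\epsilon}.\label{eq:few}
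\end{align}

\emph{The user's trial.} Given $(\cS,\theta)$, the user forms $\bm\Lambda'$ from $\bm\Lambda$ by replacing the column of message $\theta$ with a fresh uniform vector. The user then draws $\bm G\in\F_q^{K\times c}$. The columns of $\bm G_{\cS}$ are independent and uniform in $\ker\bm\Lambda'$, and all other entries are independent and uniform in $\F_q$. The trial \emph{succeeds} if $\bm\Lambda\in\mathfrak C$, $\bm G$ is MDS, and
\begin{align}
\text{no }v\in\cA_{\bm G}-\cA_{\bm G}\text{ has }\bm\Lambda v_{\cS}=0\text{ and }v_\theta\ne0.\label{eq:dec}
\end{align}
Two databases with the same answer differ by an element of $\cA_{\bm G}-\cA_{\bm G}$. So \eqref{eq:dec} guarantees that the answer and $\bm Y$ determine $\bm W_\theta$.

For an MDS matrix $G$, let $\pi_{\cS,\theta}(G)$ be the probability, over $\bm\Lambda$ and the trial, of success with $\bm G=G$. We claim that
\begin{align}
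\pi_{\cS,\theta}(G)\ge\pi_0\triangleq(1-\delta_q)q^{-cK},\qquad\delta_q=\frac{T+\binom MT}q+q^{-\epsilon}.\label{eq:pi}
\end{align}
Success includes the event $\bm\Lambda\in\mathfrak C$, so conditioning on that event can only raise the probability in question. It therefore suffices to prove \eqref{eq:pi} with $\bm\Lambda$ uniform on all $T\times M$ matrices. Then $\bm\Lambda'$ is uniform as well, and the column $\bm\lambda$ of $\bm\Lambda$ that belongs to $\theta$ is independent of $(\bm\Lambda',\bm G)$.

The matrices $\Lambda'$ of rank $T$ with $\Lambda'G_{\cS}=0$ are the products $BH^{\cS}$ with $B$ invertible. There are at least $(1-T/q)q^{T^2}$ of them. Each such pair $(\Lambda',G)$ has probability
\begin{align}
q^{-TM}\,q^{-c^2}\,q^{-c(K-M)}=q^{-T^2-cK}.
\end{align}
Condition on one such pair. The trial can then fail in two ways.
\begin{enumerate}
\item The matrix $\Lambda'$ lies in $\mathfrak C$, since it is a parity check matrix of the MDS code spanned by the columns of $G_{\cS}$. So each $T\times T$ minor of $\bm\Lambda$ is a nonzero constant or a nonzero linear form in $\bm\lambda$. Hence $\bm\Lambda\notin\mathfrak C$ with probability at most $\binom MT/q$.
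\item Let $\lambda'$ be the column of $\Lambda'$ that belongs to $\theta$. Then $\bm\Lambda v_{\cS}=BH^{\cS}v_{\cS}+(\bm\lambda-\lambda')v_\theta$. For each pair in \eqref{eq:few} with $v_\theta\ne0$, this vanishes with probability $q^{-T}$. Hence \eqref{eq:dec} fails with probability at most $q^{-\epsilon}$.
\end{enumerate}
Together these estimates prove \eqref{eq:pi}.

\emph{The query.} If the trial succeeds with $\bm G=G$, the user sends $G$ with probability $\pi_0/\pi_{\cS,\theta}(G)$. In every other event the user requests the whole database. Decoding never fails. Each MDS matrix is sent with probability exactly $\pi_0$, whatever $(\cS,\theta)$ is, so privacy is perfect.

At most a fraction $c\binom Kc/q$ of all $K\times c$ matrices fail to be MDS. So the whole database is requested with probability at most $\delta_q+c\binom Kc/q=o(1)$, and the average download is still bounded by \eqref{eq:cost}. Letting $q\to\infty$ and then $\epsilon\to0$ shows that $\liminf_qC_T(q)$ is at least $(T+1)/K$ for all $T$, and at least $T/(K-M+T)$ for $T\ge2$. For $T=1$, the codeword scheme gives the latter rate once $q>K$. This completes the proof.

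\section{Conclusion}\label{sec:con}
We have identified the fields over which PIR-PCSI-II attains its supremum capacity and its infimum capacity. For $M\ge3$, small supports require a proper subfield, large supports require an MDS code, and every field other than $\F_2$ does strictly better than the infimum. The chain of codes behind the converse also gives the order of the capacity for $M=K-1$, and the supremum capacity with limited storage or with several combinations.

The exact value of $C(q)$ in the intermediate cases remains open. So does its order of growth over a fixed field with $q>2$ when $K-M\ge2$ is fixed. Two further problems are the storage tradeoff for $T\ge2$ and the capacity when the combinations have different supports.

\appendix[Proof of Lemma \ref{lem:set}]
Let $B_0=\{0,1\}$ and $B_{t+1}=B_t^+$. Since $x_1=1$, these sets are nested. By induction, every element of $B_t$ is the value at $(x_1,\dots,x_r)$ of an integer polynomial with degree at most $t$ in each variable and coefficients at most $(2r)^t$ in absolute value. Hence
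\begin{align}
|B_t|\le N_t\triangleq\big(2(2r)^t+1\big)^{(t+1)^r}.
\end{align}
As $\log_2N_t$ grows polynomially in $t$, there is $t_0\ge1$, depending only on $r$ and $\epsilon$, with $(1+\epsilon)^{t_0}\ge\log_2N_{t_0}$. If $|B_{t+1}|>|B_t|^{1+\epsilon}$ held for all $t<t_0$, we would get $|B_{t_0}|>N_{t_0}$. So some $B=B_t$ with $t<t_0$ satisfies
\begin{align}
2\le b\triangleq|B|\le b_0\triangleq N_{t_0},\qquad|B^+|\le b^{1+\epsilon}.
\end{align}

Let $j\ge0$ be the largest integer with $b^{j(1+\epsilon)}<q^\beta$. We define $A_0=\{0\}$ and $A_i=A_{i-1}+y_iB$ for $i\in[j]$, with $y_i\in\F_q$ to be chosen. For any choice, $A_i^+=y_1B^++\dots+y_iB^+$, and so
\begin{align}
|A_i-A_i|\le|A_i^+|\le b^{i(1+\epsilon)}.
\end{align}
Consider the quotients $a/a'$ with $a\in A_{i-1}-A_{i-1}$ and $0\ne a'\in B-B$. There are at most $b^{(i-1)(1+\epsilon)}b^{1+\epsilon}<q$ of them, so we can choose $y_i$ different from all of them. Then each element of $A_{i-1}+y_iB$ has a unique representation, and $|A_i|=b^i$.

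Take $A=A_j$. Then $|A^+|\le q^\beta$. By the maximality of $j$, we have $|A|=b^j\ge q^{\beta/(1+\epsilon)}/b\ge q^{\beta-\epsilon}/b_0$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Chor} B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol. 45, 1998.
\bibitem{SunJafar} H. Sun and S. A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{Kadhe} S. Kadhe, B. Garcia, A. Heidarzadeh, S. El Rouayheb, and A. Sprintson, ``Private information retrieval with side information,'' arXiv:1709.00112.
\bibitem{HKS} A. Heidarzadeh, F. Kazemi, and A. Sprintson, ``The role of coded side information in single-server private information retrieval,'' arXiv:1910.07612.
\bibitem{LJ} Y. Lu and S. A. Jafar, ``On single server private information retrieval with private coded side information,'' arXiv:2202.07693.
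\bibitem{HN} G. Harder and M. S. Narasimhan, ``On the cohomology groups of moduli spaces of vector bundles on curves,'' \emph{Math. Ann.}, vol. 212, 1975.
\bibitem{Rand} H. Randriambololona, ``Harder--Narasimhan theory for linear codes,'' arXiv:1609.00738.
\bibitem{BdS} E. Breuillard and N. de Saxc\'e, ``A subspace theorem for manifolds,'' arXiv:2101.04055.
\bibitem{KHSK} S. Kadhe, A. Heidarzadeh, A. Sprintson, and O. O. Koyluoglu, ``On an equivalence between single-server PIR with side information and locally recoverable codes,'' arXiv:1907.00598.
\bibitem{PLT} A. Heidarzadeh, N. Esmati, and A. Sprintson, ``Single-server private linear transformation: The joint privacy case,'' arXiv:2106.05220.
\bibitem{Ball} S. Ball, ``On sets of vectors of a finite vector space in which every subset of basis size is a basis,'' \emph{J. Eur. Math. Soc.}, vol. 14, 2012.
\bibitem{BL} A. Blokhuis and M. Lavrauw, ``Scattered spaces with respect to a spread in $PG(n,q)$,'' \emph{Geom. Dedicata}, vol. 81, 2000.
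\bibitem{HRY} F. Hennecart, G. Robert, and A. Yudin, ``On the number of sums and differences,'' \emph{Ast\'erisque}, vol. 258, 1999.
\bibitem{FW} P. Frankl and R. M. Wilson, ``Intersection theorems with geometric consequences,'' \emph{Combinatorica}, vol. 1, 1981.
\bibitem{BM} A. Blokhuis and G. E. Moorhouse, ``Some $p$-ranks related to orthogonal spaces,'' \emph{J. Algebraic Combin.}, vol. 4, 1995.
\bibitem{CJ} V. R. Cadambe and S. A. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{KL} S. Konyagin and I. {\L}aba, ``Distance sets of well-distributed planar sets for polygonal norms,'' \emph{Israel J. Math.}, vol. 152, 2006.
\end{thebibliography}
\end{document}
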